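# A Sharp Threshold for the Accumulation of Bounded Sensing Errors in Vehicle Platoons With Any Positive Time Headway

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ third-order vehicles that follow a cruising leader with time headway $h>0$. Inputs are unconstrained and undelayed. Range errors are bounded by $\varepsilon$ and speedometer errors by $\eta$, and the other sensors and the dynamics have bounded errors of any positive size. We ask how close to their cruising value the inter-vehicle distances can be held, in the worst case, by a controller that keeps every spacing error within a tolerance $E$. Let $\nu=\varepsilon+h\eta$. For $E<\nu$ no such controller exists when $N$ is large. For $\nu<E<2\nu$ the optimal deviation is asymptotic to $(2\nu-E)\sqrt{8N/\pi}$. For $E\ge 2\nu$ it has order $\ln N$. The lower bounds hold for all causal controllers, including centralized nonlinear ones. The upper bounds are attained by identical controllers that use only on-board sensors. Their parameters depend on $N$ when $E\le2\nu$ and are independent of $N$ when $E>2\nu$.

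## 1. Introduction

A short time headway raises road capacity, and a controller that needs no wireless link cannot be disabled by losing it. This has motivated platoon controllers that estimate the predecessor's acceleration on board (Ploeg et al., 2015). Liu, Li, Gu and Dai (2020) showed that a law of this kind, built on an extended state observer, achieves $\mathcal L_2$ string stability at every positive headway. They also noted that exponential stability gives robustness to bounded sensing noise. That argument concerns a platoon of fixed length. It does not say how the errors of $N$ sets of sensors add up, whether another controller would do better, or whether communication would help.

Bounds that are uniform in $N$ under persistent disturbances are known when followers have information about the leader (Besselink and Johansson, 2017; Monteil, Russo and Shorten, 2019). Farnam and Sarlette (2018a) proved that such bounds are impossible for identical discrete-time local controllers with relative measurements only. With time headway and integral action they obtained a uniform energy bound on the spacing errors (2018b). A small spacing error, however, does not make the distance or the speed steady. Trakas, Bechlioulis and Berger (2026) keep the spacing in a prescribed tube, and observe that excursions inside the tube can produce speed deviations growing like $\sqrt N$. A related problem is gradient clock synchronization, where each node observes all its neighbours and the optimal offset between neighbours is logarithmic in the network diameter (Fan and Lynch, 2004; Lenzen, Locher and Wattenhofer, 2010; Lenzen, 2025).

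Here we optimize over all controllers and find a threshold at twice the combined sensing error $\nu$. If the spacing tolerance is below $2\nu$, every controller suffers square-root growth, and we determine the exact coefficient. At and above $2\nu$ the optimal growth is logarithmic. Perfect communication changes neither the threshold, nor the coefficient, nor the logarithmic order. The observer-based law of Liu et al. has at least square-root growth for every stabilizing choice of gains. To our knowledge, the threshold, the coefficient and the control law that attains them are new.

Several tools are borrowed. The logarithmic lower bound adapts the nested-block construction of Fan and Lynch and of Lenzen et al. The square-root lower bound uses a localized plane wave, as in convex integration. The upper bounds use the two-point maximum principle for moduli of continuity (Ishii and Lions, 1990; Kiselev, Nazarov and Volberg, 2007; Andrews and Clutterbuck, 2009). The controller selects an averaging window in the spirit of Lepskii (1990).

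Section 2 formulates the problem and Section 3 constructs the control law. Section 4 states the main results, Section 5 treats the observer-based law, and Section 6 concludes. Proofs are in the appendices.

We write $y_+=\max\{y,0\}$ and $\operatorname{sat}(y)=\max\{-1,\min\{1,y\}\}$, and $*$ denotes convolution in time. For $k\ge0$, let $\pi_k(u)=e^{-u}u^k/k!$ if $u\ge0$ and $\pi_k(u)=0$ otherwise. We put $q_k=\pi_k-\pi_{k-1}$, with $\pi_{-1}=0$.

## 2. Problem formulation

The followers $i=1,\dots,N$ obey

$$
\dot p_i=v_i,\qquad \dot v_i=a_i,\qquad \tau_i\dot a_i=-a_i+u_i+w_i, \tag{1}
$$

where $u_i$ is the input, $w_i$ is a disturbance, and the lags $\tau_i\in(0,\bar\tau]$ are unknown. Follower $i$ measures

$$
y_i^p=p_{i-1}-p_i+\xi_i^p,\quad y_i^v=v_i+\xi_i^v,\quad y_i^d=v_{i-1}-v_i+\xi_i^d,\quad y_i^a=a_i+\xi_i^a. \tag{2}
$$

Its spacing error is $e_i=p_{i-1}-p_i-r-hv_i$, with standstill distance $r$ and headway $h>0$. Unless stated otherwise, the leader $i=0$ cruises at a constant speed $v^*$.

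**Assumption 1.** The errors are measurable and satisfy, at all times,

$$
|\xi_i^p|\le\varepsilon,\qquad |\xi_i^v|\le\eta,\qquad |\xi_i^d|,\ |\xi_i^a|,\ |w_i|\le\sigma,
$$

where $\varepsilon,\eta,\sigma>0$ are known. Initially $v_i=v^*$, $a_i=0$ and $e_i=0$ for every follower.

We call such errors admissible and put

$$
\nu=\varepsilon+h\eta .
$$

Let $x_i=p_i-p_i(0)-v^*t$. The deviation of the $i$th distance from its cruising value $r+hv^*$ is

$$
d_i=x_{i-1}-x_i=h\dot x_i+e_i. \tag{3}
$$

A *controller* is any causal map from the measurements of all followers to their inputs. We require only that, for all admissible errors, every closed-loop solution on an interval $[0,T]$, $T\ge 0$, extends to $[0,\infty)$. These solutions are called *runs*. A controller is *on-board* if all followers use the same law and each uses only its own four measurements. There are two objectives.

**A. Tolerance $E$:** $|e_i(t)|\le E$ for all $i$ and $t$ in every run.

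**B. Least deviation:** the supremum $D$ of $|d_i(t)|$ over all $i$, $t$ and runs is as small as possible.

Let $R_N(E)$ be the infimum of $D$ over all controllers with tolerance $E$. Let $R_N^{\rm o}(E)\ge R_N(E)$ be the infimum over on-board controllers. In both cases the controller may depend on $N$. By (3), the worst speed deviation differs from $D/h$ by at most $E/h$.

## 3. Control law based on trend detection

The law has three parameters $\lambda,\rho,B>0$. Follower $i$ forms the signal $Y_i=y_i^p+\lambda y_i^d-r$, with $Y_i(t)=Y_i(0)$ for $t<0$. It compares this signal with its past averages:

$$
\Delta_i(t,\ell)=Y_i(t)-\frac1\ell\int_{t-\ell}^tY_i(s)\,ds,\qquad \ell>0 .
$$

The follower acts on the shortest window in which it sees a significant trend. A Lipschitz version of this rule is

$$
\begin{aligned}
S_i^\pm(t)&=\sup_{L>0}\min\Big\{\pm\Delta_i(t,L),\ 3B+\inf_{0<\ell\le L}\big(\pm\Delta_i(t,\ell)\big)\Big\},\\
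c_i&=\rho\operatorname{sat}\big((S_i^+/B-1)_+\big)-\rho\operatorname{sat}\big((S_i^-/B-1)_+\big).
\end{aligned} \tag{4}
$$

Clearly $|c_i|\le\rho$. Moreover, for $\varsigma=\pm1$ and any $L>0$,

$$
\varsigma\Delta_i(t,L)\ge2B\ \text{ and }\ \inf_{0<\ell\le L}\varsigma\Delta_i(t,\ell)\ge-B\quad\Longrightarrow\quad c_i(t)=\varsigma\rho. \tag{5}
$$

Indeed, the window $L$ gives $S_i^{\varsigma}\ge2B$. In $S_i^{-\varsigma}$, the first entry of the minimum is at most $B$ for windows up to $L$, and the second entry is at most $B$ for longer windows.

A commanded acceleration $\alpha_i$, with $\alpha_i(0)=0$, and the input are given by

$$
\dot\alpha_i=\frac{\pi(1+\alpha_i^2)}{2\lambda^2}\Big[\frac{Y_i+c_i}{h}-y_i^v-\lambda\alpha_i\Big], \tag{6}
$$

$$
u_i=y_i^a-(2\sigma+\bar\tau|\dot\alpha_i|)\operatorname{sat}\big((y_i^a-\alpha_i)/\sigma\big). \tag{7}
$$

Equation (7) is a standard boundary-layer loop that makes $a_i$ track $\alpha_i$. The bracket in (6) estimates $(e_i+\lambda\dot e_i+c_i)/h$, so (6) steers $e_i$ towards $-c_i$. The vehicle therefore follows slightly closer after its distance has been rising, and hangs back after it has been falling. The law does not use $v^*$.

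## 4. Optimal error growth along the platoon

We first bound what any controller can achieve.

**Theorem 1.** Suppose that Assumption 1 holds, and fix $h>0$ and $E>0$.

(i) If $E<\nu$, no controller has tolerance $E$ for large $N$.

(ii) If $E<2\nu$, then $\liminf_{N\to\infty}R_N(E)/\sqrt N\ge(2\nu-E)\sqrt{8/\pi}$.

(iii) For every $E$, $\liminf_{N\to\infty}R_N(E)/\ln N>0$.

These statements remain true if the lags are fixed and known.

Appendix A contains the proof. For the law of Section 3, put

$$
\nu_\lambda=\nu+(1+2h)\lambda\sigma+2\lambda^2,\qquad H=\rho+\nu_\lambda,\qquad \kappa=(\nu_\lambda-\rho)_+ .
$$

**Theorem 2.** Suppose that Assumption 1 holds and $h>0$. Let the leader have any locally Lipschitz speed with $v_0(0)=v^*$ and $V=\operatorname{ess\,sup}|v_0-v^*+\lambda a_0|<\infty$. Under (4), (6) and (7) the closed loop has a unique global solution, and $|e_i|\le H+2h\lambda$. The following bounds hold for all $i$, $t$, lags and admissible errors.

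(i) If $B\ge4H$, then

$$
|d_i(t)|\le hV+3B\ln N+4B+2\kappa N .
$$

(ii) If the leader cruises and $B=N^{1/3}$, then, for fixed $\lambda$ and $\rho$,

$$
|d_i(t)|\le\kappa\sqrt{8N/\pi}+O(N^{1/3}\ln N).
$$

Appendix B contains the proof. The two theorems together give the main result.

**Theorem 3.** Suppose that Assumption 1 holds and $h>0$. If $\nu<E<2\nu$, then

$$
\lim_{N\to\infty}\frac{R_N(E)}{\sqrt N}=\lim_{N\to\infty}\frac{R_N^{\rm o}(E)}{\sqrt N}=\sqrt{\frac8\pi}\,(2\nu-E).
$$

If $E\ge2\nu$, there are constants $C_1,C_2>0$ such that, for large $N$,

$$
C_1\ln N\le R_N(E)\le R_N^{\rm o}(E)\le C_2\ln N .
$$

If $E>2\nu$, one on-board law, independent of $N$, attains the upper bound.

Appendix C contains the proof.

**Remark 1.** The factor two has a simple meaning. A part $\nu$ of the tolerance is lost because the true spacing error is not known. The controller can spend the remaining $E-\nu$ on opposing sensing errors of strength $\nu$. Any shortfall drives a diffusion along the platoon, which produces the factor $\sqrt{8N/\pi}$. Neither $\sigma$ nor $\bar\tau$ enters the threshold or the coefficient.

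**Remark 2.** If $\rho\ge\nu_\lambda$, then $\kappa=0$. Theorem 2(i) and (3) then give $|v_i-v^*|\le V+O(\ln N)$ behind a manoeuvring leader. Thus the peak $V$ passes along the platoon with gain one at every positive headway.

**Remark 3.** Input delay and saturation only restrict the controller, so Theorem 1 covers them. Theorem 2 does not. Small $\lambda$ means high gain, and (4) stores the history of $Y_i$. The constants in the logarithmic bounds are not optimized.

## 5. Error growth under the observer-based law

Under a conventional law, a gently accelerating predecessor causes only a small spacing error. This property by itself excludes logarithmic growth.

**Theorem 4.** Suppose that Assumption 1 holds. Consider an on-board law which, without errors, satisfies $\sup|e_i|\le\Gamma\sup|a_{i-1}|$ behind every smooth predecessor motion starting from cruise. Suppose that $\Gamma$ is independent of $N$. Then $D\ge C\sqrt N$ for some $C>0$ and all large $N$.

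Appendix D contains the proof.

**Remark 4.** The law of Liu et al. (2020) has feedback gains $k_p,k_v$, feedforward gain $k_a$ and observer gains $\beta_1,\beta_2,\beta_3$. With the nominal lag $\tau$ and zero initial observer state, it estimates $a_{i-1}$ by $Q(s)a_{i-1}$, where

$$
Q(s)=\frac{\beta_2s+\beta_3}{s^3+\beta_1s^2+\beta_2s+\beta_3}.
$$

The transfer function from $a_{i-1}$ to $e_i$ is therefore

$$
\frac{\tau s+1-k_a(1+hs)Q(s)}{\tau s^3+(1+k_vh)s^2+(k_v+k_ph)s+k_p}.
$$

Its impulse response is integrable whenever the closed loop is stable. Hence Theorem 4 applies to every fixed stabilizing choice of gains, including those that give $\mathcal L_2$ string stability.

## 6. Conclusion

For unconstrained, undelayed vehicles with bounded sensing errors, the optimal growth of distance and speed deviations is decided by the spacing tolerance. It changes from square-root to logarithmic at $E=2(\varepsilon+h\eta)$. On-board sensing attains the exact square-root coefficient and the logarithmic order at every positive headway. The endpoint $E=\nu$, the best logarithmic constant, and matching upper bounds under delay or saturation remain open.

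## Appendix A. Proof of Theorem 1

Measure time in units of $h$. Then $h=1$, the speedometer bound (still written $\eta$) satisfies $\varepsilon+\eta=\nu$, and the other error bounds remain positive. Fix a controller with tolerance $E$. We need two lemmas.

**Lemma 1.** Take a solution $x_k$ and smooth functions $\psi_k$ with $\psi_0\equiv0$ and $\psi_k(0)=\dot\psi_k(0)=\ddot\psi_k(0)=0$. Then $x_k+\psi_k$ is also a solution, provided that the errors

$$
\xi_k^p+\psi_k-\psi_{k-1},\quad \xi_k^v-\dot\psi_k,\quad \xi_k^d+\dot\psi_k-\dot\psi_{k-1},\quad \xi_k^a-\ddot\psi_k,\quad w_k+\ddot\psi_k+\tau_k\psi_k^{(3)}
$$

are admissible. Its spacing errors are $e_k+\psi_{k-1}-\psi_k-\dot\psi_k$.

**Proof.** The measurements (2) are unchanged, so the inputs are unchanged. Equation (1) holds with the new disturbance. ∎

**Lemma 2.** For each $\theta\in(0,1)$ there is an integer $K$, independent of $N$ and of the controller, with the following property. Let $i>K$, $t>K$ and $\varsigma=\pm1$. Suppose that a run has

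$$
\xi_k^p(s)=-\varsigma\theta\varepsilon,\qquad \xi_k^v(s)=\varsigma\theta\eta,\qquad \xi_k^d(s)=\xi_k^a(s)=w_k(s)=0 \tag{A.1}
$$

for all followers $k$ and times $s$ with $|k-i|\le K$ and $|s-t|\le K$. Then $\varsigma e_i(t)\ge2\theta\nu-E$.

**Proof.** Choose a smooth function $f$ with $f(y)=y$ near $0$, $0\le f'\le1$, and $f'$ compactly supported. Choose a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $[-1,1]$ and equals $1$ near $0$. For a large integer $n$, put $K=n^2+1$ and

$$
\psi_k(s)=\varsigma\, n\,f\Big(\frac{2\theta[\varepsilon(k-i)+\eta(s-t)]}{n}\Big)\,\chi\Big(\frac{k-i}{n^2}\Big)\chi\Big(\frac{s-t}{n^2}\Big).
$$

Regard $k$ as a real variable. Up to $O(1/n)$, we have $\varsigma\partial_k\psi\in[0,2\theta\varepsilon]$ and $\varsigma\partial_s\psi\in[0,2\theta\eta]$. All partial derivatives of orders two and three are $O(1/n)$.

The errors in Lemma 1 change only where (A.1) holds. There the new range and speed errors are at most $\theta\varepsilon+O(1/n)$ and $\theta\eta+O(1/n)$ in modulus, and the other errors are $O(1/n)$. They are admissible for large $n$. For large $n$ the new spacing error at $(i,t)$ is exactly $e_i(t)-2\varsigma\theta\nu$, and its modulus is at most $E$. ∎

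**Proof of (i).** Choose $\theta$ with $\theta\nu>E$ and impose (A.1) everywhere with $\varsigma=1$. If $N>K$, Lemma 2 gives $e_N(t)>E$ for $t>K$, a contradiction.

**Proof of (ii).** By (3), $\dot x_i=x_{i-1}-x_i-e_i$. Hence $x_i=-\sum_{k<i}\pi_k*e_{i-k}$, and

$$
d_N(N)=\sum_{k=0}^{N-1}\int_0^Nq_k(u)\,e_{N-k}(N-u)\,du,\qquad q_k(u)=\pi_k(u)\Big(1-\frac ku\Big). \tag{A.2}
$$

The Poisson weights are unimodal in $k$, so Stirling's formula gives

$$
\sum_{k\ge0}|q_k(u)|=2\max_k\pi_k(u)\sim\sqrt{\frac2{\pi u}},\qquad \int_0^N\sum_{k\ge0}|q_k(u)|\,du\sim\sqrt{\frac{8N}\pi}. \tag{A.3}
$$

Take $\theta$ with $2\theta\nu>E$. At vehicle $N-k$ and time $N-u$, impose (A.1) with $\varsigma=1$ if $u\ge k$ and $\varsigma=-1$ otherwise. By Lemma 2, the integrand in (A.2) is at least $(2\theta\nu-E)|q_k(u)|$ whenever

$$
|u-k|>2K,\qquad u<N-K,\qquad k<N-K .
$$

Elsewhere it is at least $-E|q_k(u)|$. The excluded pairs contribute little to the integral in (A.3):

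- Pairs with $|u-k|\le2K$ contribute at most $\int_0^N\min\{2,2K/u\}\,du=O(\ln N)$.
- Pairs with $u\ge N-K$ contribute at most $2K$.
- For $k\ge N-K>u$, the sum over $k$ telescopes to $\pi_{N-K-1}(u)$, whose integral is at most $1$.

Thus $D\ge(2\theta\nu-E)\sqrt{8N/\pi}-o(\sqrt N)$, uniformly over controllers. Let $N\to\infty$ and then $\theta\to1$.

**Proof of (iii).** We may assume $D\le\ln N$. Put $x_k=e_k=0$ for $k\le0$. For an integer $m\ge\ln^2N$, variation of constants gives

$$
\Big|x_{j+m}(t+m)-\sum_{k\ge0}\pi_k(m)\,x_{j+m-k}(t)\Big|\le Em .
$$

Since $\sum_k\pi_k(m)|k-m|\le\sqrt m$, it follows that

$$
|x_{j+m}(t+m)-x_j(t)|\le Em+D\sqrt m\le(E+1)m. \tag{A.4}
$$

Let $G(i,n,t)=(x_{i-n}(t)-x_i(t))/n$. This is the mean of $d_k(t)$ over the block $i-n<k\le i$. Fix integers $\mu\ge2\varepsilon/\eta$ and $b\ge\max\{2\mu,\,4(E+1)\mu/\varepsilon\}$. Fix a smooth function $\chi_1$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and satisfies $0\le\chi_1'\le2$.

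Suppose that a solution on $[0,t]$ has $G(i,bn,t)=G_0$, where $n\ge\ln^2N$. Continue it with zero errors for a time $m=\mu n$. By (A.4),

$$
G(i+m,bn,t+m)\ge G_0-\varepsilon/2 .
$$

One of the $b$ sub-blocks of length $n$, ending at some $i'\le i+m$, satisfies the same bound. Apply Lemma 1 on $[0,t+m]$ with

$$
\psi_k(s)=-\varepsilon\min\{n,(k-i'+n)_+\}\,\chi_1\big((s-t)/m\big).
$$

On $(t,t+m]$, the new range errors are at most $\varepsilon$, the new speed errors are at most $2\varepsilon/\mu\le\eta$, and the others are $O(1/n)$. They are admissible for large $N$. The new solution has $G(i',n,t+m)\ge G_0+\varepsilon/2$.

Start at $t=0$ with the block of the first $b^J$ followers, where $J=\lfloor\log_b(N/2)\rfloor$. The step can be repeated $J-O(\ln\ln N)$ times. All indices stay at most $b^J(1+\mu/(b-1))\le N$. Therefore $D\ge(\varepsilon/2)\log_bN-O(\ln\ln N)$. ∎

## Appendix B. Proof of Theorem 2

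We first reduce the closed loop to a first-order chain. Put $\zeta_0=0$ and

$$
\zeta_i=\frac{2\lambda^2}\pi\arctan\alpha_i,\qquad z_i=x_i+\lambda\dot x_i+\zeta_i,\qquad g_i=z_{i-1}-z_i .
$$

Note that $|\zeta_i|\le\lambda^2$.

**Lemma 3.** The closed loop has a unique global solution. It satisfies

$$
h\dot z_i=g_i+F_i,\qquad |F_i-c_i|\le\nu_\lambda,\qquad |Y_i-hv^*-g_i|\le\nu_\lambda \tag{B.1}
$$

for measurable functions $F_i$. Moreover $|e_i|\le H+2h\lambda$ and $|d_i|\le\sup|g_i|+2\lambda^2$.

**Proof.** The right-hand side of the closed loop is measurable in time and locally Lipschitz in the state history, in the supremum norm. Picard iteration gives a unique maximal solution.

If $a_i-\alpha_i>2\sigma$, the saturation in (7) equals $1$, and

$$
\tau_i(\dot a_i-\dot\alpha_i)=\xi_i^a+w_i-2\sigma-\bar\tau|\dot\alpha_i|-\tau_i\dot\alpha_i\le0 .
$$

Together with the symmetric case, this gives $|a_i-\alpha_i|\le2\sigma$.

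By (6), $\dot\zeta_i=(Y_i+c_i)/h-y_i^v-\lambda\alpha_i$. Substitution gives $h\dot z_i=g_i+F_i$ with

$$
n_i:=Y_i-hv^*-g_i=\xi_i^p+\lambda\xi_i^d-\zeta_{i-1}+\zeta_i,\qquad F_i=c_i+n_i-h\xi_i^v+h\lambda(a_i-\alpha_i).
$$

This proves (B.1).

Since $|F_i|\le H$, each $z_i$ is bounded on bounded intervals. So are $x_i$ and $\dot x_i$, because $x_i+\lambda\dot x_i=z_i-\zeta_i$. The bracket in (6) is then a bounded term minus $\lambda\alpha_i$. Hence $\alpha_i$ and $a_i$ are bounded on bounded intervals, and the solution is global.

The function $\tilde e_i=e_i-h\zeta_i/\lambda$ vanishes at $t=0$ and satisfies

$$
\lambda\dot{\tilde e}_i+\tilde e_i=-c_i-\xi_i^p-\lambda\xi_i^d+h\xi_i^v-h\lambda(a_i-\alpha_i)-h\zeta_i/\lambda .
$$

Thus $|\tilde e_i|\le H+h\lambda$, which gives the bound on $e_i$. The bound on $d_i$ follows from $\lambda\dot d_i+d_i=g_i-\zeta_{i-1}+\zeta_i$. ∎

From now on we use only (5), (B.1) and $|c_i|\le\rho$. These are symmetric under a change of sign, so it suffices to bound $g_i$ from above. Rescale time so that $h=1$. This replaces $V$ by $hV$ and leaves (5) unchanged. Extend $z_i$ and $F_i$ by zero to $t<0$. Then

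$$
z_i=\pi_{i-1}*z_0+\sum_{k=0}^{i-1}\pi_k*F_{i-k}. \tag{B.2}
$$

Let $\Delta_i^0$ be defined like $\Delta_i$, with $g_i$ in place of $Y_i$. Then $|\Delta_i-\Delta_i^0|\le2\nu_\lambda$. At any time $t$,

$$
\text{the hypothesis of (5) implies }\ \varsigma F_i(t)\ge-\kappa. \tag{B.3}
$$

For $t\ge0$ this follows from (B.1), and for $t<0$ it holds because $F_i=0$.

Define the concave nondecreasing function

$$
\omega_0(L)=3BL\ln(eN/L)\quad(0<L\le N),\qquad \omega_0(L)=3BN\quad(L\ge N),
$$

with $\omega_0(0)=0$. The next lemma shows that a trend is visible from the past at both ends of an extremal increment.

**Lemma 4.** Let $B\ge4H$. Let $\omega_1$ be continuous and concave on $[0,\infty)$ and smooth on $(0,\infty)$, with $\omega_1(0)=0$. Let $X$ be continuous, with $X(t)-X(s)\le\omega_1(t-s)+2HN$ for $s\le t$. For $\delta>0$, put $\omega=\omega_0+\omega_1$ and

$$
\Phi(s,t)=X(t)-X(s)-\omega(t-s)-\delta\sqrt{1+t^2},\qquad s\le t .
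$$

If $\Phi$ takes a positive value, it attains its maximum at a pair $(s,t)$ with $L=t-s\in(0,N/5)$. Write $P=\omega'(L)$ and $m(u,\ell)=(X(u)-X(u-\ell))/\ell$. Then

$$
m(t,\ell)\ge P-\delta\quad(0<\ell\le L),\qquad m(t,L)\ge P+3B, \tag{B.4}
$$

$$
m(s,\ell)\le P\quad(\ell>0),\qquad m(s,4L)\le P-3B. \tag{B.5}
$$

**Proof.** We have $\Phi\le2HN-\omega_0(t-s)-\delta|t|$, $\omega_0(N/5)>2HN$ and $\Phi(t,t)<0$. This gives the existence and the location of the maximum.

Comparing with $\Phi(s,t-\ell)$ and using concavity gives the first part of (B.4). Positivity of $\Phi(s,t)$ gives $m(t,L)>\omega(L)/L$. The second part follows because $\omega_0(L)/L=\omega_0'(L)+3B$ and $\omega_1(L)/L\ge\omega_1'(L)$.

Comparing with $\Phi(s-\ell,t)$ gives $m(s,\ell)\le(\omega(L+\ell)-\omega(L))/\ell\le P$. Since $5L<N$,

$$
\frac{\omega_0(5L)-\omega_0(L)}{4L}=\omega_0'(L)-3B\Big(\frac54\ln5-1\Big)\le\omega_0'(L)-3B .
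$$

Together with the concavity of $\omega_1$, this completes (B.5). ∎

**Proof of (i).** Take $\omega_1(L)=VL$. We show by induction on $i$ that

$$
z_i(t)-z_i(s)\le\omega(t-s)+2\kappa i\qquad(s\le t). \tag{B.6}
$$

This holds for $i=0$ because $z_0$ is $V$-Lipschitz. For $i\ge1$, (B.2) shows that Lemma 4 applies to $X=z_i$. Let $\delta<\rho/2$, and suppose that $\Phi$ has a positive maximum at $(s,t)$.

Vary each endpoint in both directions. Since $\dot z_i=g_i+F_i$, with $g_i$ continuous and $|F_i|\le H$, we obtain

$$
|g_i(t)-P|\le H+\delta,\qquad |g_i(s)-P|\le H .
$$

Also $|\Delta_i^0(u,\ell)-g_i(u)+m(u,\ell)|\le H$ for all $u$ and $\ell$. Hence (B.4) and (B.5) give

$$
\begin{aligned}
\Delta_i^0(t,\ell)&\le2H+2\delta\quad(\ell\le L), &\Delta_i^0(t,L)&\le2H+\delta-3B,\\
\Delta_i^0(s,\ell)&\ge-2H\quad(\ell>0), &\Delta_i^0(s,4L)&\ge3B-2H .
\end{aligned}
$$

The function $g_i$ is uniformly continuous on $(-\infty,t+1]$, so $\Delta_i^0(\cdot,\ell)$ is continuous there, uniformly in $\ell$. Moreover $2H+2\delta+2\nu_\lambda<4H\le B$. Therefore (B.3) applies with $\varsigma=-1$ near $t$ and with $\varsigma=1$ near $s$. That is, $F_i\le\kappa$ near $t$ and $F_i\ge-\kappa$ near $s$.

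Letting $\ell\to0$ in (B.4) and (B.5) now yields $P-\delta\le g_i(t)+\kappa$ and $g_i(s)-\kappa\le P$. By the induction hypothesis,

$$
z_i(t)-z_i(s)=z_{i-1}(t)-z_{i-1}(s)+g_i(s)-g_i(t)\le\omega(L)+2\kappa i+\delta .
$$

Thus $\Phi\le2\kappa i$ everywhere. This is also true if $\Phi$ is never positive. Letting $\delta\to0$ proves (B.6).

Finally, $z_i=\pi_0*(z_{i-1}+F_i)$. By (B.6) and Jensen's inequality,

$$
g_i(t)\le\int_0^\infty e^{-u}\omega(u)\,du+2\kappa N+H\le V+3B(1+\ln N)+2\kappa N+H .
$$

Lemma 3 and $H+2\lambda^2\le B$ give (i).

**Proof of (ii).** Now $z_0=0$. We smooth the chain in time in order to use its diffusion.

*Step 1: regularity.* The function $\pi_k$ is unimodal, so its total variation is $2\pi_k(k)\le2/\sqrt{k+1}$. For $k\ge1$ we have $q_k=-\pi_k'$ and $\pi_k=\pi_j*\pi_{k-1-j}$. Take $j+1=\lfloor(k+1)/2\rfloor$ and put one derivative on each factor. This bounds the total variation of $q_k$ by $9/(k+1)$. By (B.2), $g_i=-\sum_{k<i}q_k*F_{i-k}$. Hence $g_i$ is Lipschitz with constant

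$$
\Lambda=H(2+9\ln N).
$$

*Step 2: smoothing.* Fix a smooth probability density $\varphi$ supported in $[-1,1]$. Put $M=N^{1/4}$, $\varphi_M(t)=\varphi(t/M)/M$ and $X_i=\varphi_M*z_i$. From $\dot X_i=\varphi_M*(g_i+F_i)$ we obtain

$$
|g_i(u')-\dot X_i(u)|\le A:=H+\Lambda(2M+1)\qquad\text{if }|u'-u|\le M+1, \tag{B.7}
$$

and

$$
|X_i^{(3)}|\le\beta:=\Lambda\|\varphi'\|_1/M+H\|\varphi''\|_1/M^2=O(N^{-1/4}\ln N).
$$

Evaluate $X_i+\dot X_i=X_{i-1}+\varphi_M*F_i$ at time $u-1$, and expand the left side about $u$. This gives

$$
\Big|X_i(u)-X_{i-1}(u-1)-\tfrac12\ddot X_i(u)-(\varphi_M*F_i)(u-1)\Big|\le\beta. \tag{B.8}
$$

Take $N$ so large that $B=N^{1/3}\ge4H+2A+1$.

*Step 3: comparison.* Define

$$
W_i(L)=2(\kappa+\beta)\int_0^i\operatorname{erf}\big(L/\sqrt{8u}\big)\,du .
$$

The integrand is concave in $L\ge0$, decreases in $u$, and solves $\partial_u=2\partial_L^2$. Hence, for $L>0$ and $i\ge1$,

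$$
W_i-W_{i-1}\ge2(\kappa+\beta)\operatorname{erf}\big(L/\sqrt{8i}\big)=2W_i''+2(\kappa+\beta). \tag{B.9}
$$

We show by induction on $i$ that

$$
X_i(t)-X_i(s)\le\omega_0(t-s)+W_i(t-s)\qquad(s\le t). \tag{B.10}
$$

The case $i=0$ is trivial. Since $|X_i|\le HN$, Lemma 4 applies with $X=X_i$ and $\omega_1=W_i$. If (B.10) fails for $i$, then for some $\delta\le1/2$ the function $\Phi$ has a positive maximum at a pair $(s,t)$. At this pair $\dot X_i(s)=P$ and $|\dot X_i(t)-P|\le\delta$. The second derivative of $u\mapsto\Phi(s-u,t+u)$ at $0$ is nonpositive, so

$$
\ddot X_i(t)-\ddot X_i(s)\le4\omega''(L)+\delta\le4W_i''(L)+\delta. \tag{B.11}
$$

For $|u'-u|\le M+1$ and every $\ell>0$, (B.7) gives

$$
\big|\Delta_i(u',\ell)-\dot X_i(u)+m(u,\ell)\big|\le2A+2\nu_\lambda\le B-1 .
$$

Combine this with (B.4) at $u=t$ and with (B.5) at $u=s$. By (B.3), $F_i\le\kappa$ within distance $M+1$ of $t$, and $F_i\ge-\kappa$ within distance $M+1$ of $s$. Consequently

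$$
(\varphi_M*F_i)(t-1)-(\varphi_M*F_i)(s-1)\le2\kappa .
$$

Use (B.8) at $t$ and at $s$, then the induction hypothesis, (B.11) and (B.9):

$$
X_i(t)-X_i(s)\le\omega_0(L)+W_{i-1}(L)+2W_i''(L)+2(\kappa+\beta)+\frac\delta2\le\omega(L)+\frac\delta2 .
$$

Thus $\Phi(s,t)<0$, a contradiction. This proves (B.10).

*Step 4: conclusion.* Since $\operatorname{erf}y\le2y/\sqrt\pi$, we have $W_i(1)\le(\kappa+\beta)\sqrt{8N/\pi}$. By (B.7) and (B.10),

$$
g_i(t)\le X_i(t)-X_i(t-1)+A\le(\kappa+\beta)\sqrt{8N/\pi}+3B(1+\ln N)+A .
$$

The right side is $\kappa\sqrt{8N/\pi}+O(N^{1/3}\ln N)$, and Lemma 3 completes the proof. ∎

## Appendix C. Proof of Theorem 3

The lower bounds are given by Theorem 1. For $E>\nu$ and small $\lambda$, put $\rho=E-\nu_\lambda-2h\lambda>0$. By Theorem 2 the law has tolerance $E$, with $H\le E$ and

$$
\kappa=(2\nu_\lambda+2h\lambda-E)_+=(2\nu-E+O(\lambda))_+ .
$$

If $E<2\nu$, apply Theorem 2(ii), let $N\to\infty$, and then let $\lambda\to0$.

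If $E>2\nu$, fix $\lambda$ so small that $\kappa=0$, and apply Theorem 2(i) with $B=4E$.

If $E=2\nu$, take $\lambda=1/N$ and $B=4E$. Then $\kappa N$ is bounded, and Theorem 2(i) applies again. ∎

## Appendix D. Proof of Theorem 4

Rescale time so that $h=1$. Choose a smooth nonzero function $\phi$ supported in $[0,1]$, with $|\phi^{(j)}|\le1$ for $0\le j\le3$. For $\gamma>0$, put

$$
X_i(t)=\gamma\, i\,\phi\big((t-i)/\sqrt N\big),\qquad Z_i=X_i+\dot X_i .
$$

For $1\le i\le N$, Taylor's formula shows that $|Z_i-X_{i-1}|$, $|\dot Z_i-\dot X_{i-1}|$ and $|\ddot Z_i|$ are all at most $2\gamma$.

Let $x_0=0$, and let $x_i$ be the error-free response of follower $i$ to a predecessor with position deviation $Z_i$. By hypothesis, $|Z_i-x_i-\dot x_i|\le2\Gamma\gamma$. Since $Z_i=X_i+\dot X_i$, it follows that $|x_i-X_i|\le2\Gamma\gamma$ and $|\dot x_i-\dot X_i|\le4\Gamma\gamma$.

Set $\xi_i^p=Z_i-x_{i-1}$ and $\xi_i^d=\dot Z_i-\dot x_{i-1}$, and set all other errors to zero. These errors are bounded by $(2+4\Gamma)\gamma$, so they are admissible for a small $\gamma$ independent of $N$. Follower $i$ then receives exactly the measurements that it would receive behind $Z_i$. Hence the functions $x_i$ form a run. In this run

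$$
d_N=x_{N-1}-x_N=Z_N-X_N+O(1)=\dot X_N+O(1),
$$

and $\sup|\dot X_N|=\gamma\sqrt N\sup|\phi'|$. ∎
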